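\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\square$\smallskip}
\begin{document}

\title{Sharp Convergence Rates for Distributed Gradient Descent in the Interpolation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model can fit all of its training data, distributed gradient descent (DGD) on a graph can converge linearly with constant step sizes. Mitra proved this for least squares with one sample per node, but bounded the rate from above only by $R<1$. Later bounds for this problem multiply a condition number by the inverse spectral gap of the graph.

We determine the worst-case rate and show that the gap is not the right quantity. Suppose that the samples have norm at most one and that the nonzero eigenvalues of their covariance lie in $[\lambda,1/m]$. On every connected graph, the worst-case value of $1/(1-R)$ is $(1+o(1))(1/\eta+\Gamma(m)/\mu)/\lambda$ as $\lambda\to0$. Here $\eta$ is the learning rate, $\mu$ is the coupling strength, and $\Gamma(m)$ is a semidefinite parameter of the graph. On vertex-transitive graphs, $\Gamma(m)$ is the mean reciprocal of the $m$ smallest nonzero Laplacian eigenvalues, and we find the exact worst-case rate over linearly independent samples. On a ring this improves on spectral gap bounds by a factor of order $m$, which can be as large as the number of nodes. Up to absolute constants, the same rate holds for smooth convex losses with stochastic gradients and random links, and locally for non-convex least squares.
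\end{abstract}

\begin{IEEEkeywords}
Interpolation; Distributed Gradient Descent; Graph Laplacian; Critical batch size.
\end{IEEEkeywords}

\section{Introduction}

Overparametrized models are often trained until every sample has zero loss. All sample gradients then vanish at the solution, and stochastic gradient descent (SGD) converges linearly with a constant step size \cite{ma}. Mitra \cite{mitra} observed a similar benefit for distributed training. Nodes that are coupled by a finite quadratic penalty reach exact consensus, with no need for dual variables or a server.

{\it The algorithm:} Node $i$ of a connected graph holds a loss $l_i$ and a parameter vector $w_i$. DGD takes unit gradient steps on
\begin{equation}\label{phi}
\Phi(W)=\eta\sum_{i=1}^n l_i(w_i)+\frac{\mu}{2}\sum_{\langle i,j\rangle}|w_i-w_j|^2 ,
\end{equation}
where $W=(w_1,\dots,w_n)$ and the second sum runs over edges. The main theorem of \cite{mitra} concerns least squares with one sample $x_i$ per node. It says that the error contracts by some factor $R<1$, and that DGD is no faster than centralized gradient descent with the same learning rate. It leaves open how much slower DGD can be.

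{\it Role of data correlations:} The answer depends on the largest eigenvalue of $H=\frac1n\sum_i x_ix_i^T$ as well as the smallest. Let $|x_i|\le1$, and let the nonzero eigenvalues of $H$ lie in $[\lambda,1/m]$. A slow mode of DGD is a pattern of disagreement that varies smoothly over the graph and cancels the local residuals. Weakly correlated samples point in many directions, so the cancellation requires about $m$ Laplacian modes. The slowest of them accounts for only part of the delay.

{\it Results presented in this paper:} We define a graph parameter $\Gamma(m)$, which never exceeds the inverse spectral gap of the Laplacian, and set
\begin{equation}\label{T}
U=\frac1\eta+\frac{\Gamma(m)}{\mu},\qquad T=\frac U\lambda .
\end{equation}
Theorem 1 shows that on every connected graph, under the step size condition (\ref{step}) below,
\begin{equation}\label{main}
(1-n\lambda)\,T\le\sup_{\rm data}\frac1{1-R}\le(1+\sqrt{m\lambda})^2\,T\le4T .
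\end{equation}
The two bounds agree as $\lambda\to0$. Theorem 2 gives the exact worst case over independent samples on vertex-transitive graphs. Theorem 3 gives $1-R$ within a factor of two for each individual data set. Theorems 4 and 5 carry the bound $O(T)$ over to stochastic convex problems and to non-convex least squares.

\section{Relation to previous work}

The view of DGD as descent on a penalized loss is used in \cite{yuan}. Exponential convergence of related solvers for consistent linear equations on networks is proved in \cite{mou,shi}. We compare here with the closest quantitative results. Write $\chi$ for the inverse spectral gap of the mixing matrix, and normalize the local smoothness constants to one.

{\it Bounds based on the gap:} Under interpolation, Koloskova {\it et al.} \cite{kol} obtain error $O(\chi/t)$ for convex losses. They obtain $\tilde O(\chi/\lambda)$ iterations when each local loss is $\lambda$-strongly convex. Under that assumption each node can find the solution alone, and network-independent rates are known \cite{qin}. The assumption fails when nodes hold single samples.

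Wu, Li and Sun \cite{wu} treat overparametrized least squares without it. With one gradient step per round, their bound is $\tilde O(1/(m\lambda)+\delta^2\chi/\lambda^2)$, where $\delta$ bounds the deviation of the local Hessians from $H$. For one unit sample per node and $m\ge2$ we have $\delta\ge1/2$, so this is of order $\chi/\lambda^2$. With tuned steps our bound is always $O(\chi/\lambda)$, and it can be as small as $\chi/(m\lambda)$.

{\it Bounds that use more of the spectrum:} Neglia {\it et al.} \cite{neglia} and Vogels, Hendrikx and Jaggi \cite{vogels} show that the gap can be a poor predictor of performance. Takezawa, Koloskova and Stich \cite{tks} replace it by an average over all eigenvalues in the term caused by gradient noise at the optimum. That term vanishes under interpolation, and their Theorem 1 then still gives $O(\chi/t)$ and $\tilde O(\chi/\lambda)$. We improve these remaining terms, without assuming that the local losses are similar. To our knowledge, the sharp dependence of the rate on the graph and on $m$ was not known.

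{\it Other algorithms:} Acceleration and repeated gossip can need fewer rounds than DGD \cite{scaman,ye}, and \cite{ye} also exploits the difference between local and global smoothness. Our lower bounds concern DGD itself.

{\it Borrowed tools:} We use Schur's product theorem, semidefinite duality, and the positive semidefinite Grothendieck inequality \cite{nesterov}. The upper bound in Theorem 1 is a test-flow argument of the kind used for electrical networks. The program for $\Gamma$ is similar in spirit to the relaxation of the spectral profile in \cite{rst}. The path-length argument in Theorem 5 follows \cite{oymak,lzb}.

\subsection{Data correlations and the critical batch size}

Fix $n\ge2$ and real numbers $1\le m\le n$ and $0<\lambda\le1/m$. Let $\Cl(m,\lambda)$ be the class of data sets $x_1,\dots,x_n\in\mathbb R^d$, with $d$ arbitrary, such that $|x_i|\le1$, $H\ne0$, and the nonzero eigenvalues of $H$ lie in $[\lambda,1/m]$.

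Any data set scaled to $\max_i|x_i|=1$ lies in such a class with $m=1/\lambda_{\max}(H)$. For unit samples this number is $\tr H/\lambda_{\max}(H)$, the critical batch size at which the gain from larger SGD minibatches saturates \cite{ma,mitra}. It will also be the number of Laplacian modes that control DGD.

Let $X$ have rows $x_i^T$, let $K=XX^T$, and let $V$ be the span of the samples. Then
\begin{equation}\label{K}
K_{ii}\le1,\qquad 0\preceq K\preceq\tfrac nm I .
\end{equation}
For linearly independent samples we also have $K\succeq n\lambda I$, which forces $n\lambda\le1$.

\section{The Rate of Distributed GD on a Graph}

{\it Problem setup:} The graph is connected and may have positive edge weights, which then enter the edge sum in (\ref{phi}). Its Laplacian $\Lap\succeq0$ has eigenvalues $0=\gamma_0<\gamma_1\le\dots\le\gamma_{n-1}=\gmax$ and orthonormal eigenvectors $\phi_k$, with $\phi_0=\one/\sqrt n$. Let $G=\Lap^+$ be its pseudoinverse. In this section $l_i(w)=\frac12(y_i-x_i\cdot w)^2$, and some $w$ fits all labels.

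{\it Algorithm:} The iteration is
\begin{equation}\label{dgd}
w_i^{t+1}=w_i^t-\eta\nabla l_i(w_i^t)-\mu\sum_j\Lap_{ij}w_j^t .
\end{equation}
The Hessian of $\Phi$ is
\[
A=\eta\operatorname{diag}(x_1x_1^T,\dots,x_nx_n^T)+\mu\Lap\otimes I ,
\]
and its kernel is $\one\otimes V^\perp$. Let $W^\infty$ be the zero of $\Phi$ closest to $W^0$. The error $W^t-W^\infty$ is orthogonal to $\ker A$ and is multiplied by $I-A$ at each step. The rate $R$ is the norm of $I-A$ on $(\ker A)^\perp$.

Let $\sigma$ be the smallest nonzero eigenvalue of $A$. Then $R\ge1-\sigma$, with equality whenever
\begin{equation}\label{step}
\eta+\mu\gmax\le1 .
\end{equation}

{\it Notation:} For $Z=(z_1,\dots,z_n)$ and an $n\times n$ matrix $M\succeq0$, write $\bar z=\frac1n\sum_iz_i$ and $\|Z\|_M^2=\sum_{i,j}M_{ij}\,z_i\cdot z_j$. If $Z$ or $W$ has mean zero, then $|\langle Z,W\rangle|\le\|Z\|_G\|W\|_\Lap$.

The entrywise product is denoted by $\circ$. By Schur's theorem, entrywise multiplication by a positive semidefinite matrix preserves the order $\preceq$. The positive and negative parts of a symmetric matrix $M$ are $M_\pm\succeq0$.

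On a vertex-transitive graph every function of $\Lap$ has constant diagonal. This is the only consequence of transitivity that we use. For a sequence $(c_k)$, we write $(\tilde c_k)$ for the result of averaging it over each set of indices with equal $\gamma_k$. The matrix $\sum_k\tilde c_k\phi_k\phi_k^T$ is then a function of $\Lap$.

{\it The graph parameter:} Define
\begin{equation}\label{Gamma}
\Gamma=\Gamma(m)=\min_{D,Y}\ \max_i\Bigl(D_{ii}+\frac nmY_{ii}\Bigr),
\end{equation}
where $D\succeq0$ is diagonal, $Y\succeq0$, and
\begin{equation}\label{feas}
v^TGv\le v^T(D+Y)v\quad\text{for all }v\perp\one .
\end{equation}
The minimum is attained because sublevel sets are compact. From now on $(D,Y)$ denotes a minimizer.

\smallskip
{\bf Lemma 1.} {\it We have $D+Y\preceq m\Gamma I$ and
\[
\max\Bigl\{\frac1{m\gamma_1},\frac1{2\gmax}\Bigr\}\le\Gamma\le\min\Bigl\{\frac1{\gamma_1},\frac nm\max_iG_{ii}\Bigr\}.
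\]
On a vertex-transitive graph,}
\begin{equation}\label{harm}
\Gamma=\frac1m\sum_{k=1}^{n-1}\frac{c_k}{\gamma_k},\qquad c_k=\min\{1,(m-k+1)_+\}.
\end{equation}

{\it Proof:} Since $\one\one^T\preceq nI$, we have $Y\preceq n\,I\circ Y$. Hence $D+Y\preceq m\Gamma I$, and taking $v=\phi_1$ in (\ref{feas}) gives $1/\gamma_1\le m\Gamma$. Summing (\ref{feas}) over $v=\phi_1,\dots,\phi_{n-1}$ gives $(n-1)/\gmax\le\tr(D+Y)\le n\Gamma$. The upper bounds come from the feasible pairs $(I/\gamma_1,0)$ and $(0,G)$.

Now let the graph be vertex-transitive. Put $\theta=1/\gamma_{\lceil m\rceil}$ if $m\le n-1$, and $\theta=0$ otherwise. The pair $(\theta I,(G-\theta I)_+)$ is feasible. Its value is $\theta+\frac1m\sum_kc_k(1/\gamma_k-\theta)$, which equals the expression in (\ref{harm}).

Conversely, $P=\sum_{k\ge1}\tilde c_k\phi_k\phi_k^T$ satisfies $0\preceq P\preceq I$, $P\one=0$ and $P_{ii}\le m/n$. Therefore
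\[
\sum_k\frac{c_k}{\gamma_k}=\tr(PG)\le\frac mn\tr D+\tr Y\le m\Gamma .
\]
This proves (\ref{harm}). \done

{\bf Theorem 1 (every graph).} {\it Let $\eta,\mu>0$ and let $T$ be given by (\ref{T}).

(a) Every data set in $\Cl(m,\lambda)$ has $1/\sigma\le(1+\sqrt{m\lambda})^2\,T$.

(b) If $n\lambda\le1$, some linearly independent data set in $\Cl(m,\lambda)$ has $1/\sigma\ge(1-n\lambda)\,T$. This data set does not depend on $\eta$ or $\mu$.}

\smallskip
For the exact result, assume $n\lambda\le1$ and define weights as follows. Start from $h_0=\dots=h_{n-1}=\lambda$. Raise $h_1$ toward $1/m$, then $h_2$, and so on. Stop as soon as $\sum_{k\ge0}h_k=1$, or when all of $h_1,\dots,h_{n-1}$ equal $1/m$.

\smallskip
{\bf Theorem 2 (exact worst case).} {\it On a vertex-transitive graph, the minimum of $\sigma$ over linearly independent data sets in $\Cl(m,\lambda)$ is the unique root $s^*\in(0,\mu\gamma_1)$ of}
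\begin{equation}\label{secular}
\frac\lambda s=\frac1\eta+\sum_{k=1}^{n-1}\frac{h_k}{\mu\gamma_k-s}.
\end{equation}

For a given data set and $0\le s<\mu\gamma_1$, put
\[
G_s=\sum_{k\ge1}\frac{\phi_k\phi_k^T}{\mu\gamma_k-s},\qquad N_s=\frac I\eta+K\circ G_s ,
\]
and let $H_s=\frac1nX^TN_s^{-1}X$. Note that $G_0=G/\mu$.

\smallskip
{\bf Theorem 3 (each data set).} {\it Let $d\ge n$, and let $1/\tau$ be the smallest nonzero eigenvalue of $H_0$. On every connected graph,}
\[
\max\Bigl\{\tau,\frac1{\mu\gamma_1}\Bigr\}\le\frac1\sigma\le\tau+\frac1{\mu\gamma_1}.
\]

Since $H_0\preceq\eta H$, this implies $R\ge1-\eta\lambda_{\min}(H)$, where $\lambda_{\min}$ is the smallest nonzero eigenvalue. That is the comparison with centralized descent made in \cite{mitra}. The extra factor $1/n$ displayed there corresponds to taking $H$ to be a sum instead of a mean.

{\it Proof outline:} For Theorem 1(a), we split an error vector into a part aligned with the local samples and a part with mean zero. The losses control the first part and the penalty controls the second. For the other statements, we eliminate the disagreement between nodes exactly. For independent samples this leaves a condition that is linear in $K$, so the worst data set can be found by duality.

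{\it Proof of Theorem 1(a):} Let $W\perp\ker A$, so that $\bar w\in V$. Put $u_i=x_i\cdot H^+\bar w$ and $z_i=u_ix_i$. Then $\bar z=\bar w$, and
\[
|u|^2=n\,\bar w^TH^+\bar w\le|W|^2/\lambda .
\]
By (\ref{K}) and Schur's theorem,
\[
K\circ(D+Y)\preceq D+\tfrac nm\,I\circ Y\preceq\Gamma I .
\]
Hence $\|Z\|_{D+Y}^2=u^T(K\circ(D+Y))u\le\Gamma|W|^2/\lambda$. The vector $W-Z$ has mean zero, so (\ref{feas}) and Lemma 1 give
\begin{align*}
\|W-Z\|_G&\le\|Z\|_{D+Y}+\|W\|_{D+Y}\\
&\le(1+\sqrt{m\lambda})\sqrt{\Gamma/\lambda}\;|W| .
\end{align*}
Now $W^TAW=\eta\sum_i(x_i\cdot w_i)^2+\mu\|W\|_\Lap^2$. By Cauchy--Schwarz,
\begin{align*}
|W|^2&=\sum_iu_i\,(x_i\cdot w_i)+\langle W-Z,W\rangle\\
&\le(W^TAW)^{1/2}\Bigl(\frac{|u|^2}\eta+\frac{\|W-Z\|_G^2}\mu\Bigr)^{1/2}\\
&\le(W^TAW)^{1/2}\,(1+\sqrt{m\lambda})\sqrt T\;|W| .
\end{align*}
This is the required bound on the Rayleigh quotient. \done

{\bf Lemma 2.} {\it Let $0<s<\mu\gamma_1$. Then $\sigma\ge s$ if and only if $H_s\succeq sI$ on $V$. For linearly independent samples, $\sigma<\mu\gamma_1$, and $\sigma\ge s$ if and only if}
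\begin{equation}\label{crit}
\frac I\eta+K\circ(\mu\Lap-sI)^{-1}=N_s-\frac K{ns}\preceq0 .
\end{equation}

{\it Proof:} On $\mathbb R^n\otimes V^\perp$ the operator $A$ is $\mu\Lap\otimes I$, whose nonzero eigenvalues exceed $s$. On $\mathbb R^n\otimes V$ it is positive definite. So $\sigma\ge s$ means that $A\succeq sI$ on the latter space.

There write $w_i=\bar w+v_i$ with $\bar v=0$, and set $(\mathcal Xv)_i=x_i\cdot v_i$. Then
\[
W^T(A-sI)W=\eta|X\bar w+\mathcal Xv|^2+v^TMv-ns|\bar w|^2 ,
\]
where $M=(\mu\Lap-sI)\otimes I$ is positive definite on $\one^\perp\otimes V$. With the inverse taken on this space, $\mathcal XM^{-1}\mathcal X^T=K\circ G_s$. The identity
\[
\min_v\bigl(\eta|a+\mathcal Xv|^2+v^TMv\bigr)=a^T\bigl(\tfrac I\eta+\mathcal XM^{-1}\mathcal X^T\bigr)^{-1}a
\]
shows that the minimum of the form over $v$ is $n\,\bar w^T(H_s-sI)\bar w$. This proves the first claim.

For independent samples, $X$ maps $V$ bijectively onto $\mathbb R^n$, and $a=X\bar w$ satisfies $|\bar w|^2=a^TK^{-1}a$. The condition becomes $N_s^{-1}\succeq nsK^{-1}$, that is, $N_s\preceq K/(ns)$. The equality in (\ref{crit}) follows from $(\mu\Lap-sI)^{-1}=G_s-\one\one^T/(ns)$.

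Finally, pick $j$ with $\phi_1(j)\ne0$. By independence there is $z\in V$ such that $w_i=z+\phi_1(i)x_j$ is orthogonal to $x_i$ for every $i$. The case $i=j$ shows that $z\ne0$. The Rayleigh quotient of this $W$ is $\mu\gamma_1|x_j|^2/(n|z|^2+|x_j|^2)<\mu\gamma_1$. \done

{\it Proof of Theorem 1(b):} Write (\ref{Gamma}) as the minimization of $t$ subject to $D_{ii}+\frac nmY_{ii}\le t$ and (\ref{feas}). This semidefinite program is strictly feasible, so its dual attains the value $\Gamma$. The dual variables are weights $\nu_i\ge0$ with sum one and a matrix $Q\succeq0$ with $Q\one=0$. At the optimum,
\[
Q_{ii}\le\nu_i,\qquad Q\preceq\tfrac nm\operatorname{diag}(\nu),\qquad\tr(GQ)=\Gamma .
\]
Put $u_i=\sqrt{\nu_i}$ and $K^0_{ij}=Q_{ij}/(u_iu_j)$. If $\nu_i=0$, row and column $i$ of $Q$ vanish, and we set those of $K^0$ to zero. Then $K^0$ satisfies (\ref{K}). So does
\[
K=(1-n\lambda)K^0+n\lambda I ,
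\]
and $K\succeq n\lambda I$. The rows of $K^{1/2}$ are thus an independent data set in $\Cl(m,\lambda)$.

We have $|u|=1$ and $u^TK^0u=\one^TQ\one=0$, so $u^TKu=n\lambda$. Also $u^T(K\circ G)u\ge(1-n\lambda)\tr(GQ)$. Apply (\ref{crit}) with $s=\sigma$ to the vector $u$, and use $G_\sigma\succeq G/\mu$. This gives
\[
\frac\lambda\sigma\ge\frac1\eta+(1-n\lambda)\frac\Gamma\mu\ge(1-n\lambda)U ,
\]
as claimed. \done

{\it Proof of Theorem 2:} On $(0,\mu\gamma_1)$ the left side of (\ref{secular}) decreases from infinity and the right side increases to infinity. So there is exactly one root. With $b_k(s)=1/(\mu\gamma_k-s)$, the equation reads $\sum_{k\ge0}h_kb_k(s)=-1/\eta$.

Write $b_k=b_k(s^*)$, so that $b_1\ge\dots\ge b_{n-1}>0>b_0$. Let $\theta=b_j$ for the first $j\ge1$ with $h_j<1/m$, and let $\theta=0$ if there is no such $j$. By construction, $b_k>\theta$ implies $h_k=1/m$, and $b_k<\theta$ implies $h_k=\lambda$. Moreover $\theta(1-\sum_kh_k)=0$.

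Put $B=(\mu\Lap-s^*I)^{-1}-\theta I$. Both $B_+$ and $B_-$ have constant diagonal. An independent data set in the class has $n\lambda I\preceq K\preceq\frac nmI$ and $K_{ii}\le1$, so
\begin{align*}
K\circ(\mu\Lap-s^*I)^{-1}&=\theta K\circ I+K\circ B_+-K\circ B_-\\
&\preceq\bigl(\theta+\tfrac1m\tr B_+-\lambda\tr B_-\bigr)I\\
&=\Bigl(\theta+\sum_{k\ge0}h_k(b_k-\theta)\Bigr)I=-\frac I\eta .
\end{align*}
Lemma 2 gives $\sigma\ge s^*$.

For equality, take $K=n\sum_{k\ge0}\tilde h_k\phi_k\phi_k^T$. Its diagonal entries equal $\sum_kh_k\le1$ and its eigenvalues lie in $[n\lambda,n/m]$. It is therefore the Gram matrix of an independent data set in the class. For $s^*<s<\mu\gamma_1$,
\[
\one^T\bigl(K\circ(\mu\Lap-sI)^{-1}\bigr)\one=n\sum_{k\ge0}h_kb_k(s)>-\frac n\eta .
\]
So (\ref{crit}) fails for all such $s$, and $\sigma=s^*$. \done

{\it Proof of Theorem 3:} Since $d\ge n$, either the samples are independent or $V^\perp\ne\{0\}$. In both cases $\sigma\le\mu\gamma_1$. From $G_0\preceq G_s\preceq G_0/(1-s/(\mu\gamma_1))$ we obtain
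\[
\Bigl(1-\frac s{\mu\gamma_1}\Bigr)H_0\preceq H_s\preceq H_0 .
\]
By Lemma 2 and the right inequality, every $0<s<\sigma$ satisfies $s\le1/\tau$. By the left inequality, $H_s\succeq sI$ on $V$ when $1/s=\tau+1/(\mu\gamma_1)$, so $\sigma\ge s$ for this $s$. \done

{\it Convergence rate with tuned steps:} Theorem 1 proves (\ref{main}). The choice $\eta=1/2$, $\mu=1/(2\gmax)$ satisfies (\ref{step}), and Lemma 1 gives $T\le6\gmax\Gamma/\lambda$. Conversely, $R<1$ requires $\mu\gmax<2$, and then $T\ge\gmax\Gamma/(2\lambda)$. For $n\lambda\le1/2$, the worst case of optimally tuned DGD is therefore
\begin{equation}\label{tuned}
\frac1{1-R}=\Theta\Bigl(\frac{\gmax\,\Gamma(m)}{\lambda}\Bigr)
\end{equation}
on every graph, with absolute constants. Starting all nodes at the same point does not improve the asymptotic rate. The hard data sets have $\sigma<\mu\gamma_1$, so their slowest mode has nonzero mean, and a generic common starting point excites it.

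On a torus of fixed dimension $k$ with equal sides, $\gamma_j$ is of order $(j/n)^{2/k}$. Formula (\ref{harm}) then gives the following orders for the graph factor.
\begin{center}
\begin{tabular}{lcc}
\hline
Graph & $\gmax/\gamma_1$ & $\gmax\Gamma(m)$\\
\hline
Ring & $n^2$ & $n^2/m$\\
Torus, $k=2$ & $n$ & $(n/m)\log(2m)$\\
Torus, $k\ge3$ & $n^{2/k}$ & $(n/m)^{2/k}$\\
\hline
\end{tabular}
\end{center}

\section{General Losses and Stochastic Updates}

\subsection{Convex losses}

{\it Problem setup:} Let each $l_i$ be convex, nonnegative and $1$-smooth, meaning that its gradient is $1$-Lipschitz. Let $F=\frac1n\sum_il_i$ be $(1/m)$-smooth, and let $S=\{w:F(w)=0\}$ be nonempty. We say that $F$ has growth $\lambda\in(0,1/m]$ if $F(w)\ge\frac\lambda2\dist(w,S)^2$ for all $w$.

{\it Stochastic formulation:} At step $t$ we draw local losses $l_i^t$ and a subgraph with Laplacian $\Lap^t$, independently of the past, and use them in (\ref{dgd}). Each $l_i^t$ is convex, nonnegative and $1$-smooth, with $\mathbb E\,l_i^t=p\,l_i$. Each edge is present with probability $q$. Here $p,q\in(0,1]$, and the draws within a step may be dependent. This covers local minibatches, idle nodes and failing links. Put
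\[
\Delta_t=\mathbb E\min_{w^*\in S}\frac1n\sum_i|w_i^t-w^*|^2 .
\]

{\bf Theorem 4.} {\it Assume (\ref{step}), and compute $U$ and $T$ with $(p\eta,q\mu)$ in place of $(\eta,\mu)$. Then
\[
\frac1t\sum_{s=0}^{t-1}\mathbb E\,F(\bar w^s)\le\frac{20\,U\Delta_0}t .
\]
If $F$ has growth $\lambda$, then $\Delta_t\le(1-\frac1{41T})^t\Delta_0$. If the gradient step is applied first and its result is then mixed by $I-\mu\Lap^t$, as in \cite{kol,tks}, the same bounds hold with constants $40$ and $82$.}

\smallskip
The quadratic proof does not apply directly. Nodes evaluate their losses at different points, and the smoothness of $F$ does not bound an average of Hessians taken at different points. We use instead the following form of Grothendieck's inequality \cite{nesterov}: for $Y\succeq0$ and vectors $g=(g_1,\dots,g_n)$,
\begin{equation}\label{groth}
\|g\|_Y^2\le\frac\pi2\,\max_iY_{ii}\ \max_{\epsilon\in\{\pm1\}^n}\Bigl|\sum_i\epsilon_ig_i\Bigr|^2 .
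\end{equation}

{\bf Lemma 3.} {\it For all $\eta,\mu>0$ and all $W$, with $\Phi$ and $U$ as in (\ref{phi}) and (\ref{T}), we have $nF(\bar w)\le40\,U\,\Phi(W)$.}

{\it Proof:} Let $f=nF(\bar w)$ and $g_i=\nabla l_i(\bar w)$. A nonnegative $c$-smooth function $\psi$ satisfies $|\nabla\psi|^2\le2c\psi$. Hence $\sum_i|g_i|^2\le2f$ and $n|\bar g|^2\le2f/m$.

Every partial sum $\sum_{i\in J}l_i$ is $(n/m)$-smooth, because both it and its difference from $nF$ are convex. So
\[
\Bigl|\sum_{i\in J}g_i\Bigr|^2\le\frac{2n}m\sum_{i\in J}l_i(\bar w).
\]
Splitting a signed sum into its two sign classes gives $|\sum_i\epsilon_ig_i|^2\le4nf/m$. By (\ref{groth}), $\|g\|_Y^2\le2\pi\Gamma f$. Also $\|g\|_D^2\le2\Gamma f$. By (\ref{feas}) and Lemma 1,
\begin{align*}
\|g\|_G&\le\|g\|_{D+Y}+\|\one\otimes\bar g\|_{D+Y}\\
&\le(\sqrt{1+\pi}+1)\sqrt{2\Gamma f}\le\sqrt{20\,\Gamma f}.
\end{align*}

Let $v_i=w_i-\bar w$ and $\alpha=(1/\eta+20\Gamma/\mu)^{-1}$. Nonnegativity and convexity give $\eta l_i(w_i)\ge\alpha l_i(w_i)\ge\alpha(l_i(\bar w)+g_i\cdot v_i)$. Therefore
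\begin{align*}
\Phi(W)&\ge\alpha f-\alpha\|g\|_G\|v\|_\Lap+\frac\mu2\|v\|_\Lap^2\\
&\ge\alpha f-\frac{10\alpha^2\Gamma f}\mu\ge\frac{\alpha f}2 .
\end{align*}
Since $1/\alpha\le20U$, the lemma follows. \done

{\it Proof of Theorem 4:} Let $\Phi^t$ be (\ref{phi}) formed from the draws at step $t$. It is convex, and it is $1$-smooth by (\ref{step}). Its mean $\bar\Phi$ is (\ref{phi}) with parameters $(p\eta,q\mu)$.

Condition on $W=W^t$, and let $W^*$ be the point of $\one\otimes S$ closest to $W$. Almost surely $\Phi^t(W^*)=0$, since this quantity is nonnegative with mean zero. Smooth convexity gives
\[
\langle\nabla\Phi^t(W),W-W^*\rangle\ge\Phi^t(W)+\tfrac12|\nabla\Phi^t(W)|^2 .
\]
The step therefore reduces $|W-W^*|^2$ by at least $2\Phi^t(W)$, and
\begin{equation}\label{dec}
n(\Delta_t-\Delta_{t+1})\ge2\,\mathbb E\,\bar\Phi(W^t).
\end{equation}
Summing over steps and applying Lemma 3 to $\bar\Phi$ proves the first bound. Under the growth condition, Lemmas 3 and 1 give
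\begin{align*}
|W-W^*|^2&=n\dist(\bar w,S)^2+\sum_i|w_i-\bar w|^2\\
&\le\frac{2nF(\bar w)}\lambda+\frac{2\bar\Phi(W)}{q\mu\gamma_1}\le82\,T\,\bar\Phi(W).
\end{align*}
With (\ref{dec}), this proves the second bound.

In the other update order, let $W'$ be the result of the gradient step and put $a=\sum_il_i^t(w_i)$. That step reduces the squared distance to $W^*$ by at least $2\eta a$, and $|W'-W|^2\le2\eta^2a$. Mixing reduces the squared distance further by at least
\[
\mu\|W'\|_{\Lap^t}^2\ge\tfrac\mu2\|W\|_{\Lap^t}^2-2\mu\gmax\eta^2a .
\]
Since $\mu\gmax\eta\le1/4$, the total reduction is at least $\Phi^t(W)$. So (\ref{dec}) holds without the factor $2$. \done

{\it Sharpness:} Theorem 1(b) shows that the linear rate has the right order on every graph when $n\lambda\le1/2$. On vertex-transitive graphs it has the right order for all $\lambda\le1/(6m)$, by the following example with $p=q=1$.

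Let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\mathbb R^n$. With $c_k$ from (\ref{harm}), put $a_0=\lambda$ and $a_k=\tilde c_k/(2m)$ for $k\ge1$. Set
\[
x_i=\sum_{k\ge0}\sqrt{na_k}\,\phi_k(i)e_k,\quad v_i=\sum_{k\ge1}\frac{\sqrt{na_k}}{\gamma_k}\phi_k(i)e_k .
\]
Then $|x_i|^2\le\lambda+\frac12$, $x_i\cdot v_i=\Gamma/2$ and $\|v\|_\Lap^2=n\Gamma/2$, and $|v_i|$ does not depend on $i$. Let $\Pi_i$ project onto $\{e_0,v_i\}^\perp$. The losses $l_i(w)=\frac12(x_i\cdot w)^2+\lambda|\Pi_iw|^2$ are $1$-smooth.

The Hessian of $F$ is diagonal. Its entries are $\lambda$ and $a_k+2\lambda(1-\omega_k)$ for $k\ge1$, where the $\omega_k\propto a_k/\gamma_k^2$ are nonincreasing and sum to one. All entries are at most $1/m$. They are at least $\lambda$, because $\omega_k>1/2$ forces $k=1$ with $\gamma_1$ simple, and then $a_1=1/(2m)$.

For $w_i=e_0-\alpha v_i$ we have $|W|^2\ge n$ and
\[
2\Phi(W)/n=\eta(\sqrt\lambda-\alpha\Gamma/2)^2+\mu\alpha^2\Gamma/2 .
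\]
The minimum over $\alpha$ is $\lambda/(1/\eta+\Gamma/(2\mu))\le2/T$. The Hessian of $\Phi$ is positive definite, so $R\ge1-2/T$.

\subsection{Non-convex least squares}

In \cite{mitra}, nonlinear models are replaced by their linearization at a minimum. The next result controls the nonlinear iteration itself.

{\it Problem setup:} Let $l_i=\frac12r_i^2$, where the residuals $r_i$ are $C^2$. All nodes start at the same point $w^0$. Suppose that the gradients $\nabla r_i(w^0)$ form a linearly independent data set in $\Cl(m,\lambda)$. Put
\[
\varepsilon=\Bigl(\sum_ir_i(w^0)^2\Bigr)^{1/2},\qquad\rho=6\varepsilon\sqrt{\eta T}.
\]

{\bf Theorem 5.} {\it Let $2\eta+\mu\gmax\le1$. Suppose that $\|\nabla^2r_i\|\le\beta$ for all $i$ within distance $\rho$ of $w^0$, where $\beta\rho\le\sqrt{n\lambda}/5$. Then all nodes converge to one interpolating point, and}
\[
|W^t-W^\infty|\le\rho\Bigl(1-\frac1{9T}\Bigr)^{t/2}.
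\]

The condition on $\beta\rho$ holds close to any interpolating point with independent gradients, since $\varepsilon$ is small there. Small-Hessian conditions of this type also underlie the analysis of wide networks in \cite{lzb}.

{\it Proof:} Let $|W-W^0|\le\rho$ and $x_i=\nabla r_i(w_i)$. The matrix with these rows differs from its initial value by at most $\beta\rho\le\sqrt{n\lambda}/5\le1/5$ in Frobenius norm. Its rows have norm at most $6/5$, and its $n$ singular values lie in $[\frac45\sqrt{n\lambda},\frac65\sqrt{n/m}]$. So the vectors $\frac56x_i$ are independent and lie in $\Cl(m,4\lambda/9)$.

The matrix $A$ built from the $x_i$ dominates the one built from the $\frac56x_i$ and has the same kernel. By Theorem 1(a) and the step size condition, its nonzero eigenvalues lie in $[1/(9T),1]$.

By independence there is a $z$ with $x_i\cdot(w_i-z)=r_i(w_i)$ for all $i$. For $\tilde W=W-\one\otimes z$ we have exactly $\nabla\Phi(W)=A\tilde W$ and $2\Phi(W)=\tilde W^TA\tilde W$. Hence, throughout the ball,
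\begin{equation}\label{pl}
\frac{2\Phi}{9T}\le|\nabla\Phi|^2\le2\Phi .
\end{equation}
Since $\eta T\ge1$, we have $\varepsilon\le\rho/6$, and so $\|\nabla^2l_i\|\le\frac{36}{25}+\beta(\varepsilon+\frac65\rho)<2$. Thus $\Phi$ is $1$-smooth on the ball.

Write $\Phi_t=\Phi(W^t)$ and $c=6\sqrt{2T}$, so that $c\sqrt{\Phi_0}=\rho$. We show by induction that $|W^t-W^0|\le\rho-c\sqrt{\Phi_t}$. If $\Phi_t=0$, the iteration is stationary. Otherwise the next step has length at most $\sqrt{2\Phi_t}\le c\sqrt{\Phi_t}$, so it stays in the ball. Smoothness and (\ref{pl}) give
\[
\Phi_{t+1}\le\Phi_t-\tfrac12|\nabla\Phi(W^t)|^2\le\Bigl(1-\frac1{9T}\Bigr)\Phi_t
\]
and
\[
\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}\ge\frac{|\nabla\Phi(W^t)|^2}{4\sqrt{\Phi_t}}\ge\frac{|W^{t+1}-W^t|}c .
\]
The last inequality completes the induction. It also bounds the length of the path after time $t$ by $c\sqrt{\Phi_t}$. So the iterates converge to a zero of $\Phi$ at the stated rate. \done

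\section{Conclusion and Discussion}

We have replaced the bound $R<1$ of \cite{mitra} by matching upper and lower bounds on every connected graph.

\begin{itemize}
\item The worst-case cost of the network is $\Gamma(m)$, which lies between $1/(m\gamma_1)$ and $1/\gamma_1$. Spectral gap bounds correspond to $m=1$, the case of fully correlated samples.
\item Weak correlations make sparse graphs sufficient. When $m$ is proportional to $n$, a three-dimensional torus has the same worst-case rate as the complete graph, up to a constant.
\item The same parameter bounds the rate for convex losses under random sampling of data and links, and for nonlinear models near an interpolating point with independent gradients.
\end{itemize}

These results also bear on the graph design question raised in \cite{mitra}. Let the columns of $O$ be an orthonormal basis of $\one^\perp$. By a Schur complement, (\ref{feas}) is equivalent to
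\[
\begin{pmatrix}O^T\Lap O&I\\ I&O^T(D+Y)O\end{pmatrix}\succeq0 ,
\]
which is linear in the edge weights. Minimizing $\Gamma(m)$ under a linear budget on the weights and the condition (\ref{step}) is therefore one semidefinite program, like the resistance minimization problem of \cite{ghosh}. Choosing the best set of a prescribed number of edges remains open. So does the sharp rate on general graphs for underparametrized data with $\lambda>1/n$, where our upper bound holds but Theorem 1(b) does not apply.

\begin{thebibliography}{99}
\bibitem{ma} S. Ma, R. Bassily, and M. Belkin, ``The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning,'' in {\it Proc. ICML}, 2018.
\bibitem{mitra} P. P. Mitra, ``Fast convergence for stochastic and distributed gradient descent in the interpolation limit,'' arXiv:1803.02922, 2018.
\bibitem{yuan} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' {\it SIAM J. Optim.}, vol. 26, 2016.
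\bibitem{mou} S. Mou, J. Liu, and A. S. Morse, ``A distributed algorithm for solving a linear algebraic equation,'' {\it IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{shi} G. Shi, B. D. O. Anderson, and U. Helmke, ``Network flows that solve linear equations,'' {\it IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in {\it Proc. ICML}, 2020.
\bibitem{qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``Decentralized federated learning for over-parameterized models,'' in {\it Proc. IEEE CDC}, 2022.
\bibitem{wu} T. Wu, Z. Li, and Y. Sun, ``The effectiveness of local updates for decentralized learning under data heterogeneity,'' arXiv:2403.15654, 2024.
\bibitem{neglia} G. Neglia, C. Xu, D. Towsley, and G. Calbi, ``Decentralized gradient methods: does topology matter?'' in {\it Proc. AISTATS}, 2020.
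\bibitem{vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.
\bibitem{tks} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in {\it Proc. ICML}, 2017.
\bibitem{ye} H. Ye, L. Luo, Z. Zhou, and T. Zhang, ``Multi-consensus decentralized accelerated gradient descent,'' {\it J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{nesterov} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' {\it Optim. Methods Softw.}, vol. 9, 1998.
\bibitem{rst} P. Raghavendra, D. Steurer, and P. Tetali, ``Approximations for the isoperimetric and spectral profile of graphs and related parameters,'' in {\it Proc. STOC}, 2010.
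\bibitem{oymak} S. Oymak and M. Soltanolkotabi, ``Overparameterized nonlinear learning: Gradient descent takes the shortest path?'' in {\it Proc. ICML}, 2019.
\bibitem{lzb} C. Liu, L. Zhu, and M. Belkin, ``Loss landscapes and optimization in over-parameterized non-linear systems and neural networks,'' {\it Appl. Comput. Harmon. Anal.}, vol. 59, 2022.
\bibitem{ghosh} A. Ghosh, S. Boyd, and A. Saberi, ``Minimizing effective resistance of a graph,'' {\it SIAM Rev.}, vol. 50, 2008.
\end{thebibliography}

\end{document}
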